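# Step Size Limits for Composite Variance Reduced Methods: A Unified Converse for Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to the unified analysis of Khaled, Sebbouh, Loizou, Gower & Richtárik (2020) for variance reduced methods. Our lower bound holds for *every* smooth convex loss, and only the regularizer is chosen adversarially. For *SAGA*, *L-SVRG*, *SEGA*, and *DIANA* with linear quantizers, we determine, up to logarithmic factors, the largest constant step size that gives an $\mathcal O(1/t)$ rate for all convex regularizers. It is the largest $\gamma\le 1/L$ such that $\gamma^2V\preceq\gamma H+\rho I$, where $H$ is the Hessian, $V$ is the variance of the sampled Hessian, and $\rho$ is the rate at which the method refreshes its memory.

In several cases the logarithms disappear. In particular, the known step size $\Theta(b/(dL))$ of *SEGA* with block size $b$ cannot be improved on any loss, although steps larger by a factor of order $d$ can converge without a regularizer. On quadratics, the best importance sampling for *SEGA* is governed by $\max_{\sigma\in\{\pm1\}^d}\sigma^\top H\sigma$, whereas the known rate without a regularizer depends on the trace of $H$.

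## 1 Introduction and Background

We study the problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+R(x),\tag{1}$$

with a smooth convex loss $f$ and a proper closed convex regularizer $R$. We consider methods of the form

$$x_{k+1}=\operatorname{prox}_{\gamma R}(x_k-\gamma g_k),\tag{2}$$

where $g_k$ is an unbiased estimate of $\nabla f(x_k)$.

Building on [2], Khaled et al. [1] describe the estimator by constants $A,B,C,\rho$ and a sequence $\sigma_k^2$. Let $M=B/\rho$, $\delta_0=F(x_0)-F(x_*)$ and $\bar x_t=\frac1t\sum_{k<t}x_k$. For variance reduced methods, their Corollary 4.1 states that

$$\gamma\le\min\Big\{\frac1{4(A+MC)},\frac1{2L}\Big\}\ \Longrightarrow\ \mathbb E[F(\bar x_t)-F(x_*)]\le\frac{\|x_0-x_*\|^2+2\gamma(\delta_0+\gamma M\sigma_0^2)}{\gamma t}.\tag{3}$$

The step size in (3) does not depend on $R$, and it depends on the loss only through smoothness constants. We ask how much larger it could be if we used everything about the loss. Three lines of work bear on this question.

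**Larger steps from finer structure.** When $R=0$ and $f$ is a strongly convex quadratic, *SEGA* converges with a step size of order $1/\operatorname{tr}H$ [3, Corollary 4.3]. This can be of order $d$ times the step in (3). Expected smoothness [4], matrix smoothness [5], and variance bounds in terms of the distance to a snapshot [6] give other sufficient conditions.

**Stability thresholds.** For SGD without a regularizer, the mean-square stability of a given quadratic is well understood [7, 8, 9]. These analyses use a linear recursion for the second moments. A proximal step destroys that recursion.

**Worst-case lower bounds.** Oracle lower bounds for finite sums [10, 11] and exact bounds for proximal SGD [12] select a hard loss. They do not say whether a guarantee is tight for a given data set.

## 2 Contributions

**The step size limit of every loss.** Theorem 3.5 shows that one matrix inequality is both sufficient and necessary, up to logarithms, for an $\mathcal O(1/t)$ guarantee that is uniform in $R$. To our knowledge, no such converse was known for any of the four methods. Its proof uses a cone constraint to turn noise in arbitrary directions into motion along the direction that generates the noise.

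**Tightness without logarithms.** Up to absolute constants, the step size in (3) is optimal in the following cases:

- *SEGA*, on every loss;
- *DIANA*, whenever $L_{\max}=\mathcal O(L)$;
- *SAGA* and *L-SVRG* with minibatch size $b\le n/2$, on every least squares or logistic regression problem with normalized data.

**Optimal coordinate sampling.** For quadratic losses, we determine up to a factor $\log^2d$ the largest step size that any importance sampling allows proximal *SEGA* to take.

**A separation between smooth and composite problems.** We give a quadratic on which *SEGA* converges linearly with its published step size. After adding a constraint that the minimizer already satisfies, the method diverges on every sample path.

## 3 A Unified Converse for Proximal Variance Reduced Methods

**Notation.** Let $D_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$. For a finite sum $f=\frac1n\sum_if_i$, the $f_i$ are convex and smooth, $H_i=\nabla^2f_i$, and $L_{\max}$ is their largest smoothness constant. We write $\iota_K$ for the indicator function of $K$, $\Pi_K$ for the projection onto $K$, and $t_\pm=\max\{\pm t,0\}$. Expectation given the past is $\mathbb E_k$.

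**Assumption 3.1.** The function $f$ is convex, and $L\in(0,\infty)$ is the least Lipschitz constant of $\nabla f$.

The assumption in [1] only bounds the noise from above, so it cannot give a lower bound for a specific method. We use the following description, which is close to the sketching formalism of [5].

**Assumption 3.2.** There are a Euclidean space $\mathcal M$, a Lipschitz map $G:\mathbb R^d\to\mathcal M$, a number $\rho\in(0,1]$, and i.i.d. pairs of random linear maps $(S_k,U_k)$ such that

$$g_k=\nabla f(x_k)+S_k\big(G(x_k)-h_k\big),\qquad h_{k+1}=h_k+U_k\big(G(x_k)-h_k\big).$$

Call $x$ *regular* if $\nabla f$ and $G$ are differentiable at $x$, which holds almost everywhere. At regular points, define symmetric matrices by $H(x)=\nabla^2f(x)$ and $v^\top V(x)v=\mathbb E\|SG'(x)v\|^2$. We require:

1. $\mathbb ES=0$ and $\mathbb EU=\rho I$. For all $h$, $\mathbb E\|Sh\|^2\le\|h\|^2$ and $\mathbb E\|Uh\|^2\le\rho\|h\|^2$.
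2. At every regular $x$ and for all $v$, $\ \|G'(x)v\|^2\le v^\top V(x)v+L\,v^\top H(x)v$.

**Lemma 3.3.** Let $c_b=\frac{n-b}{b(n-1)}$. The following methods satisfy Assumption 3.2.

| Method | $V$ | $\rho$ |
|---|---|---|
| *SAGA* [13], minibatch size $b$ | $c_b\big(\frac1n\sum_iH_i^2-H^2\big)$ | $b/n$ |
| *L-SVRG* [14], minibatch size $b$, refresh probability $p$ | $c_b\big(\frac1n\sum_iH_i^2-H^2\big)$ | $p$ |
| *SEGA* [3], block size $b$ | $(\frac db-1)H^2$ | $b/d$ |
| *DIANA* [15], memory step $\alpha\le\frac1{1+\omega}$ | $\frac{\omega}{n^2}\sum_iH_i^2$ | $\alpha$ |

Minibatches and blocks are uniform subsets of size $b$. *DIANA* uses exact local gradients and independent unbiased linear quantizers with $\mathbb E\|Q_iv-v\|^2=\omega\|v\|^2$, such as random sparsification.

**Definition 3.4.** Fix a loss and a method. A step size $\gamma$ is *safe* if there is $\Gamma<\infty$ such that

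$$\mathbb E[F(\bar x_t)-F(x_*)]\le\Gamma\,\frac{\|x_0-x_*\|^2+\delta_0}{t}$$

for all $t\ge1$, all $R$ for which (1) has a solution $x_*$, and all $x_0\in\operatorname{dom}R$, with $h_0=G(x_0)$.

The constant $\Gamma$ may depend arbitrarily on the loss, the method and $\gamma$. For the methods above, $h_0=G(x_0)$ gives $\sigma_0^2=\mathcal O(\|x_0-x_*\|^2)$, so the step sizes in (3) are safe. Define

$$\gamma_*=\max\big\{\gamma\in(0,1/L]:\ \gamma^2V(x)\preceq\gamma H(x)+\rho I\ \text{ for all regular }x\big\}.\tag{4}$$

Also let $\nu^2=\sup_x\|V(x)\|$ and $\Lambda=\log(e/\rho)$.

**Theorem 3.5.** Let Assumptions 3.1 and 3.2 hold. There are absolute constants $C_0,C_1\ge2$ with the following properties.

**(a)** Every $\gamma\le\gamma_*/(2^{11}\Lambda)$ is safe, with

$$\mathbb E[F(\bar x_t)-F(x_*)]\le\frac{\|x_0-x_*\|^2}{2\gamma t}+\frac{3\delta_0}{\rho t}.$$

**(b)** No $\gamma>C_1\Lambda^2\gamma_*$ is safe.

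**(c)** If $\gamma L>2$ or $\gamma^2\nu^2>C_0(\gamma L+\rho)$, then $\gamma$ is not safe.

Suppose in addition that $f$ is quadratic and $G$ is affine. Then in (b) and (c), for all $x_0$ and $h_0$, there is a strongly convex $R$ with $x_0\in\operatorname{dom}R$ such that

$$\limsup_{t\to\infty}\big(\mathbb E[F(\bar x_t)-F(x_*)]\big)^{1/t}>1.\tag{5}$$

The proof is in Appendices A and B. Each regularizer used for (b) and (c) is a quadratic plus the indicator of a translated subspace or circular cone, and its proximal operator has a closed form.

Without the term $\rho I$, condition (4) is of expected smoothness type. Without $\gamma H$, it becomes $\gamma\le\sqrt\rho/\nu$, the type of condition used for SVRG in [6, Lemma 3.3]. Up to logarithms, no further property of the loss permits a larger safe step.

The theorem concerns constant step sizes and guarantees that are uniform in $R$. A particular regularizer may allow larger steps. We have not optimized the constants, which are large, or the powers of $\Lambda$.

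## 4 The Main Corollaries

Part (c) gives the following test, which we use repeatedly:

$$\gamma L\ge\rho\quad\text{and}\quad\gamma\nu^2>2C_0L\qquad\Longrightarrow\qquad\gamma\text{ is not safe}.\tag{6}$$

A limit on the step size is also a limit on the rate, by the following standard observation.

**Lemma 4.1.** Let $f$ be quadratic with singular Hessian. For all $\gamma$ and $t$ there are $R$ and $x_0\neq x_*$ such that $\mathbb E[F(\bar x_t)-F(x_*)]\ge\|x_0-x_*\|^2/(2e^2\gamma t)$.

*Proof.* Take a unit vector $x_0\in\ker H$ and $R(x)=\|x\|^2/(2\gamma t)-\langle\nabla f(0),x\rangle$. Then $x_*=0$, and $\mathbb E\langle x_0,x_k\rangle=(1+1/t)^{-k}\ge1/e$ for $k\le t$. Apply Jensen's inequality. ∎

### 4.1 *SEGA* with a nonseparable regularizer

**Corollary 4.2.** For every loss satisfying Assumption 3.1 and every block size $b$, all $\gamma\le b/(16dL)$ are safe for *SEGA*, and no $\gamma>4C_0b/(dL)$ is safe.

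*Proof.* The first claim is (3), since $A+MC\le4dL/b$ by [1, Appendix B.5]. Let $\gamma>4C_0b/(dL)$. If $b>d/2$, then $\gamma L>2$. Otherwise $\nu^2\ge dL^2/(2b)$, and (6) applies. ∎

Khaled et al. minimize an upper bound and find the optimal block size $b=d$ [1, Appendix E.4]. Their conclusion survives any sharpening of the analysis, up to a constant factor. By Corollary 4.2 and Lemma 4.1, on every singular quadratic and for every block size, *SEGA* with a safe step needs $\Omega(dL\|x_0-x_*\|^2/\epsilon)$ partial derivatives to guarantee error $\epsilon$ for all regularizers.

Importance sampling helps only to the following extent. Suppose *SEGA* draws one coordinate $j$ with probability $p_j>0$ and uses $g_k=h_k+p_j^{-1}(\partial_jf(x_k)-h_{k,j})e_j$.

**Corollary 4.3.** Let $d\ge2$, let $f$ be quadratic, and put $\Sigma=\max_{\sigma\in\{\pm1\}^d}\sigma^\top H\sigma$. For some choice of $p$, all $\gamma\le1/(32\Sigma)$ are safe. For every choice of $p$, each safe step size satisfies

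$$\gamma\le\frac{8C_0(1+\lceil\log_2d\rceil)^2}{\Sigma}.$$

The proof is in Appendix C. The ratio $\Sigma/\operatorname{tr}H$ ranges from $1$, for diagonal $H$, to $d$, for $H=\mathbf 1\mathbf 1^\top$.

### 4.2 The cost of quantization in *DIANA*

**Corollary 4.4.** For every finite sum and all quantizers as in Lemma 3.3, no step size $\gamma>4C_0/((1+\omega/n)L)$ is safe for *DIANA*.

*Proof.* If $\omega\le n$, then $\gamma L>2$. Otherwise $\gamma L>2C_0n/\omega\ge\rho$. Since $\frac1n\sum_iH_i^2\succeq H^2$, we have $\nu^2\ge\omega L^2/n$, and (6) applies. ∎

The step size in [1, Section 4.2] is of order $1/((1+\omega/n)L_{\max})$. Hence the factor $1+\omega/n$ cannot be removed, even if all nodes hold the same data and the Hessian has rank one.

## 5 Minibatch Sizes for Variance Reduced Methods

Minibatch sizes were chosen in [1, 16, 17] by minimizing upper bounds. With minibatch size $b$, the coefficient of $\|x_0-x_*\|^2/\epsilon$ in the gradient count from Theorem 3.5(a) is of order $b/\gamma$. We can now determine how small this coefficient can be on each data set. We do not optimize the term caused by the initial memory.

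Let $V_1=\frac1n\sum_iH_i^2-H^2$, and define

$$\gamma_1=\sup\{\gamma>0:\ \gamma^2V_1(x)\preceq\gamma H(x)+I/n\ \text{ for all regular }x\}\in(0,\infty].$$

**Proposition 5.1.** Consider *SAGA*, or *L-SVRG* with $p=b/n$, and let $b\le n/2$. Then

$$\max\Big\{bL,\frac1{2\gamma_1}\Big\}\le\frac b{\gamma_*}\le\max\Big\{bL,\frac1{\gamma_1}\Big\}.$$

*Proof.* For $\gamma=b\gamma'$, the inequality in (4) reads $(bc_b)\gamma'^2V_1\preceq\gamma'H+I/n$. Since $\frac12\le bc_b\le1$, it holds if $\gamma'\le\gamma_1$, and it implies $\gamma'/2\le\gamma_1$. ∎

Up to logarithms, the largest safe step therefore grows linearly in $b$ until $b=1/(L\gamma_1)$ and is constant afterwards. For normalized data, the answer in [1] is correct without logarithms.

**Proposition 5.2.** Let each $f_i$ be the squared or logistic loss of a linear model, with one loss type and feature vectors of equal norm. Consider *SAGA*, or *L-SVRG* with $p\le b/n$, and let $b\le n/2$. Put $\mathcal L=L+L_{\max}/b$. All $\gamma\le1/(16\mathcal L)$ are safe, and no $\gamma>16C_0/\mathcal L$ is safe.

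*Proof.* The first claim is (3), since $A+MC\le4\mathcal L$ by [1, Appendices B.3 and B.4]. Let $\gamma>16C_0/\mathcal L$. If $L_{\max}\le2bL$, then $\gamma L>2$.

Otherwise $\gamma L_{\max}/b>8C_0$. At $x=0$ we have $H_i^2=L_{\max}H_i$ and $\|H\|=L$. Hence

$$\nu^2\ge c_bL(L_{\max}-L)\ge\frac{LL_{\max}}{4b}.$$

Also $\rho\le b/n\le bL/L_{\max}\le\gamma L$, so (6) applies. ∎

## 6 An Explicit Example

The instability already appears with moderate constants and a plain constraint. Let $u=\mathbf 1/\sqrt d$ and

$$f(x)=\tfrac12\|x\|^2+\tfrac12\Big(\sum_jx_j\Big)^2,\qquad K=\big\{x:\ \|x\|\le\sqrt2\,\langle u,x\rangle\big\}.$$

Here $L=d+1$ and $\operatorname{tr}H=2d$, and the minimizer $0$ lies in $K$. Run *SEGA* with $b=1$, $x_0=u$ and $h_0=0$. For $R=0$ and $\gamma=0.116/d$, Corollary 4.3 of [3] gives

$$\mathbb Ef(x_k)\le\Big(1-\frac{0.117}{2d}\Big)^kf(x_0).$$

**Proposition 6.1.** Let $R=\iota_K$ and $d\ge100$.

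1. If $80/(dL)\le\gamma\le1/L$, then (5) holds.
2. If $\gamma\ge25d^{-3/2}$, then $f(x_k)\ge4^kf(x_0)$ for every $k$ and every sequence of sampled coordinates.

The step size $0.116/d$ falls under the first case when $d\ge700$, and under the second when $d\ge50{,}000$. The proof is in Appendix D.

## References

[1] A. Khaled, O. Sebbouh, N. Loizou, R. M. Gower, P. Richtárik. Unified analysis of stochastic gradient methods for composite convex and smooth optimization. arXiv:2006.11573, 2020.

[2] E. Gorbunov, F. Hanzely, P. Richtárik. A unified theory of SGD: variance reduction, sampling, quantization and coordinate descent. AISTATS, 2020.

[3] F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: variance reduction via gradient sketching. arXiv:1809.03054, 2018.

[4] R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, P. Richtárik. SGD: general analysis and improved rates. ICML, 2019.

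[5] F. Hanzely, P. Richtárik. One method to rule them all: variance reduction for data, parameters and many new methods. arXiv:1905.11266, 2019.

[6] Z. Allen-Zhu. Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866, 2018.

[7] S. Ma, R. Bassily, M. Belkin. The power of interpolation: understanding the effectiveness of SGD in modern over-parametrized learning. ICML, 2018.

[8] R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. arXiv:2306.07850, 2023.

[9] G. Dexter, B. Ocejo, S. Keerthi, A. Gupta, A. Acharya, R. Khanna. A precise characterization of SGD stability using loss surface geometry. arXiv:2401.12332, 2024.

[10] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

[11] Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686, 2017.

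[12] L. Condat, P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

[13] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. NIPS, 2014.

[14] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.

[15] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.

[16] N. Gazagnadou, R. M. Gower, J. Salmon. Optimal mini-batch and step sizes for SAGA. ICML, 2019.

[17] O. Sebbouh, N. Gazagnadou, S. Jelassi, F. Bach, R. M. Gower. Towards closing the gap between the theory and practice of SVRG. NeurIPS, 2019.

[18] L. Lei, M. I. Jordan. Less than a single pass: stochastically controlled stochastic gradient. AISTATS, 2017.

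[19] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optimization Methods and Software 9, 1998.

# Appendices

**Outline of the appendix.** Appendix A proves Lemma 3.3 and the upper bound. Appendix B proves the lower bounds. Appendices C and D prove Corollary 4.3 and Proposition 6.1. Appendix E contains two auxiliary lemmas.

Throughout, $\xi_k=g_k-\nabla f(x_k)$. By induction, all iterates have finite second moments. Expanding the square and using Assumption 3.2(1) gives, for every $c\in\mathcal M$ determined by the past,

$$\mathbb E_k\|h_{k+1}-c\|^2\le(1-\rho)\|h_k-c\|^2+\rho\|G(x_k)-c\|^2.\tag{7}$$

## A Proofs for Section 3: the Upper Bound

### A.1 Proof of Lemma 3.3

For a full batch, a full block, or $\omega=0$, take $\mathcal M=\{0\}$. Otherwise, let $\mathcal B$ denote the sampled set.

For *SAGA* and *L-SVRG*, take

$$G=(\nabla f_i)_i,\qquad\|h\|^2=\frac{c_b}n\sum_i\|h_i\|^2,\qquad Sh=\frac1b\sum_{i\in\mathcal B}h_i-\bar h,$$

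where $\bar h=\frac1n\sum_ih_i$. The variance formula for sampling without replacement gives $\mathbb E\|Sh\|^2=\|h\|^2-c_b\|\bar h\|^2$. Condition 2 follows from $c_b\|Hv\|^2\le Lv^\top Hv$. For *SAGA*, $U$ keeps the blocks in $\mathcal B$ and sets the others to zero. For *L-SVRG*, $U=I$ with probability $p$ and $U=0$ otherwise.

For *SEGA*, take $G=\nabla f$, $S=\frac dbI_{\mathcal B}-I$ and $U=I_{\mathcal B}$, where $I_{\mathcal B}$ is the coordinate projection. The squared norm on $\mathcal M$ is $\frac db-1$ times the Euclidean one.

For *DIANA*, take $G=(\nabla f_i)_i$, $\|h\|^2=\frac\omega{n^2}\sum_i\|h_i\|^2$, $Sh=\frac1n\sum_i(Q_i-I)h_i$ and $Uh=(\alpha Q_ih_i)_i$. Then $\mathbb E\|Uh\|^2=\alpha^2(1+\omega)\|h\|^2\le\alpha\|h\|^2$.

In the last two cases $\mathbb E\|Sh\|^2=\|h\|^2$, so condition 2 is immediate. ∎

### A.2 Proof of Theorem 3.5(a)

We first integrate the local condition (4).

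**Lemma A.1.** If $\gamma\le\gamma_*/(2^{11}\Lambda)$, then for all $x,z$,

$$\gamma^2\|G(z)-G(x)\|^2\le2^{-7}\big(\gamma D_f(z,x)+\rho\|z-x\|^2\big).$$

*Proof.* Let $\theta=\gamma/\gamma_*\le1$. Then $\gamma^2V\preceq\theta(\gamma H+\rho I)$ and $\gamma L\le\theta$. By Assumption 3.2(2), at regular points,

$$\gamma^2\|G'v\|^2\le2\theta\big(\gamma v^\top Hv+\rho\|v\|^2\big).$$

Let $v=z-x$. By Fubini's theorem and continuity, we may assume that almost every point of the segment $[x,z]$ is regular. Put $q(s)=\gamma v^\top H(x+sv)v\le\|v\|^2$, so that $\gamma D_f(z,x)=\int_0^1(1-s)q(s)\,ds$.

Split the integral of $\sqrt q$ at $1-\sqrt\rho$, and apply Cauchy–Schwarz with weight $1-s$ to the first part. This gives

$$\int_0^1\sqrt{q(s)}\,ds\le\sqrt{\tfrac12\Lambda\gamma D_f(z,x)}+\sqrt\rho\,\|v\|.$$

Consequently,

$$\gamma^2\|G(z)-G(x)\|^2\le2\theta\Big(\int_0^1\sqrt q+\sqrt\rho\,\|v\|\Big)^2\le16\theta\Lambda\big(\gamma D_f(z,x)+\rho\|v\|^2\big).\qquad∎$$

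We now compare the iterates with a snapshot of geometrically distributed age, as in [6, 18]. Here the snapshot is used only in the proof. Let $z_0=x_0$. Using independent coins, set $z_{k+1}=x_{k+1}$ with probability $q=\rho/2$, and $z_{k+1}=z_k$ otherwise. Define

$$d_k=\mathbb E\|x_k-z_k\|^2,\quad e_k=\mathbb E\|G(x_k)-G(z_k)\|^2,\quad m_k=\mathbb E\|h_k-G(z_k)\|^2,\quad W=\gamma^2\sum_{k<t}\mathbb E\|\xi_k\|^2.$$

**Bounding the noise by the distance to the snapshot.** Conditioning on the coin and using (7),

$$m_{k+1}\le(1+q)\,\mathbb E\|h_{k+1}-G(z_k)\|^2+\frac{2q}{1-q}e_{k+1}\le\Big(1-\frac\rho2\Big)m_k+\frac{3\rho}2e_k+2\rho e_{k+1}.$$

Since $m_0=0$, summing gives $\sum_{k<t}m_k\le7\sum_{k<t}e_k$. Also $\mathbb E\|\xi_k\|^2\le2e_k+2m_k$. By Lemma A.1,

$$W\le16\gamma^2\sum_{k<t}e_k\le\frac18\sum_{k<t}\big(\gamma\,\mathbb ED_f(z_k,x_k)+\rho d_k\big).\tag{8}$$

**Bounding the distance to the snapshot by the noise.** Lemma E.1 with $z=z_k$ gives

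$$\frac{2\gamma}q\,\mathbb E[F(z_{k+1})-F(z_k)]+\frac{d_{k+1}}{1-q}+2\gamma\,\mathbb ED_f(z_k,x_k)\le d_k+2\gamma^2\mathbb E\|\xi_k\|^2.$$

Sum over $k<t$, using $d_0=0$, $\frac1{1-q}\ge1+q$ and $F(z_t)\ge F(x_*)$. We obtain

$$\sum_{k<t}\Big(2\gamma\,\mathbb ED_f(z_k,x_k)+\frac\rho2d_k\Big)\le\frac{4\gamma\delta_0}\rho+2W.$$

Together with (8), this gives $W\le\gamma\delta_0/\rho+W/2$, so $W\le2\gamma\delta_0/\rho$.

Finally, summing Lemma E.1 with $z=x_*$ gives

$$2\gamma\sum_{k=1}^t\mathbb E[F(x_k)-F(x_*)]\le\|x_0-x_*\|^2+\frac{4\gamma\delta_0}\rho.$$

Add the term $k=0$ and apply Jensen's inequality. ∎

## B Proofs for Section 3: the Lower Bounds

In Sections B.1–B.3, $f$ is quadratic and $G$ is affine. Multiplying $f,R,G,h_k$ by $\gamma$, we may assume $\gamma=1$. Translating, we may assume $x_0=0$. Subtracting $G(0)$ from $G$ and from each $h_k$, we may assume $G$ is linear. With $N_k=S_kG$,

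$$\xi_k=N_kx_k-S_kh_k,\qquad V=\mathbb E[N^\top N].$$

In these sections, $L$ may be any upper bound on $\|H\|$ for which Assumption 3.2(2) holds. The only property of the memory update that we use is the following consequence of (7):

$$\mathbb E_k\|h_{k+1}\|^2\le\|h_k\|^2+\rho\|Gx_k\|^2.\tag{9}$$

### B.1 The regularizers

Given a unit vector $u$, write $z=a(z)u+y(z)$ with $y(z)\perp u$. Put $a_k=a(x_k)$ and $y_k=y(x_k)$. For $\vartheta\in(0,1]$, let $K_\vartheta=\{z:\|y(z)\|\le\vartheta a(z)\}$. The projection onto this cone satisfies

$$a(\Pi z)=\max\Big\{a(z),\ \frac{a(z)+\vartheta\|y(z)\|}{1+\vartheta^2},\ 0\Big\},\qquad\|y(\Pi z)\|=\min\{\|y(z)\|,\ \vartheta a(\Pi z)\}.\tag{10}$$

Let $K$ be either $K_\vartheta$ or a subspace containing $u$. For $\eta\in(0,1]$, $\kappa\in(0,1)$ and $\tau>0$, define $Pz=a(z)u+\eta y(z)$ and

$$R(x)=\iota_{PK}(x)+\frac1{2\kappa}\|P^{-1}x\|^2-\frac12\|x\|^2-\langle\nabla f(0)+\tau u,x\rangle.\tag{11}$$

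This function is strongly convex, and $R(0)=0$. Substituting $x=P\tilde x$ in the proximal problem shows that

$$x_{k+1}=\kappa P\,\Pi_K\big(P(z_k+\tau u)\big),\qquad\text{where now } z_k=x_k-Hx_k-\xi_k.\tag{12}$$

For a random vector, let $\|X\|_{L^2}^2=\mathbb E\|X\|^2$. For a random sequence and $r>0$, let

$$\|X\|_r^2=\sum_{k\ge0}(1+r)^{-k}\,\mathbb E\|X_k\|^2.$$

We say that the run *diverges* if $\|x\|_r=\infty$ for some $r>0$. Divergence implies (5), because $x_t=(t+1)\bar x_{t+1}-t\bar x_t$ and $F$ is strongly convex.

Suppose $\|H\|>2$. Take a top eigenvector $u$ of $H$, $K=\mathbb R^d$, $\eta=\tau=1$, and $\kappa$ with $\kappa(\|H\|-1)>1$. Then $\mathbb Ea_{k+1}=\kappa(1-\|H\|)\mathbb Ea_k+\kappa$ with $a_0=0$, so the run diverges.

For the rest of Sections B.1–B.3, assume $L\le2$. Each construction uses numbers $s>0$ and $\varepsilon\in(0,1]$ with $\rho\le\varepsilon^4s^2$, and sets

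$$r=\varepsilon^2s^2,\qquad\kappa^{-2}=\frac{1+2r}{1+r}.$$

We suppose $\|x\|_r<\infty$ and derive a contradiction from two inequalities.

**The memory lags behind.** Since $a(\Pi_Kz)\ge a(z)$, we have $\mathbb Ea_1\ge\kappa\tau$. Hence $\|a\|_r\ge\kappa\tau/\sqrt{1+r}>0$. Summing (9) gives

$$\|h\|_r^2\le(1+1/r)\|h_0\|^2+(\rho/r)\|Gx\|_r^2.$$

We can therefore fix $\tau$ so large that

$$\|Sh\|_r\le\|h\|_r\le\varepsilon\|Gx\|_r+\varepsilon s\|a\|_r.\tag{13}$$

**Gains are limited by the discount rate.** Suppose $0\le\Psi(x)\le\|x\|^2$ and $\kappa^{-2}\mathbb E\Psi(x_{k+1})\ge\mathbb E\Psi(x_k)+Y_k$ for all $k$. Summing with weights $(1+r)^{-k}$ gives

$$\sum_k(1+r)^{-k}Y_k\le2\varepsilon^2s^2\sum_k(1+r)^{-k}\,\mathbb E\Psi(x_k).\tag{14}$$

**Lemma B.1.** Suppose $\mathcal E\ne\{0\}$ is a subspace such that every unit vector $v\in\mathcal E$ satisfies

$$v^\top Hv\le\varepsilon^2s^2,\qquad\|Gv\|\le2s,\qquad\|\Pi_{\mathcal E}Nv\|_{L^2}\ge6\varepsilon s.$$

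Then the run diverges for some regularizer (11).

*Proof.* Let $H_{\mathcal E}$ be the compression of $H$ to $\mathcal E$, and let $u$ be a unit eigenvector of $H_{\mathcal E}$. Take $K=\mathcal E$ and $\eta=1$. Then

$$\kappa^{-2}\mathbb E\|x_{k+1}\|^2=\mathbb E\|(I-H_{\mathcal E})x_k+\tau u\|^2+\mathbb E\|\Pi_{\mathcal E}\xi_k\|^2.$$

The first term on the right is at least $(1-2\varepsilon^2s^2)\mathbb E\|x_k\|^2$. This is trivial if $\varepsilon^2s^2\ge\frac12$. Otherwise $\mathbb Ex_k$ is a nonnegative multiple of $u$ by induction, so the cross term is nonnegative.

By (13), $\|\Pi_{\mathcal E}\xi\|_r\ge(6-3)\varepsilon s\|x\|_r$. Now (14) with $\Psi=\|\cdot\|^2$ gives $9-2\le2$, a contradiction. ∎

### B.2 Divergence in the noisiest direction

**Proposition B.2.** Let $C_0=10^8$. If $L\le2$ and $\|V\|\ge C_0(L+\rho)$, then the run diverges for some regularizer (11).

*Proof.* Let $s^2=\|V\|$ and $\varepsilon=1/100$, so that $L+\rho\le\varepsilon^4s^2$. The first two conditions of Lemma B.1 hold for every unit vector. We may therefore assume that every line and every plane contains a unit vector violating the third.

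**Step 1: every entry of $N$ is small.** Considering lines gives $\|v^\top Nv\|_{L^2}\le6\varepsilon s$ for all unit $v$. For orthonormal $v,w$, apply this to $(v\pm w)/\sqrt2$ to get

$$\|v^\top Nw+w^\top Nv\|_{L^2}\le12\varepsilon s.$$

Up to sign, $v^\top Nw-w^\top Nv$ is the same for all orthonormal bases of a given plane. One such basis has $\|w^\top Nv\|_{L^2}\le6\varepsilon s$, so this difference has $L^2$ norm at most $24\varepsilon s$. Hence $\|v^\top Nw\|_{L^2}\le18\varepsilon s$ for every orthonormal pair. For any unit $u$ and any $x$, it follows that

$$\|u^\top Nx\|_{L^2}\le6\varepsilon s\big(|a(x)|+3\|y(x)\|\big)\le19\varepsilon s\|x\|.$$

**Step 2: the cone retains the noise.** Let $u$ be a top eigenvector of $V$, and take $K=K_1$ and $\eta=1$. On $K_1$ we have $x^\top Vx\ge s^2a(x)^2\ge s^2\|x\|^2/2$. By (13) and Step 1,

$$\|\xi\|_r\ge(2^{-1/2}-3\varepsilon)s\|x\|_r,\qquad\|u^\top\xi\|_r\le22\varepsilon s\|x\|_r.$$

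Let $\Phi(z)=a(z)^2+\frac17\|y(z)\|^2$. Since $\mathbb E_k\xi_k=0$ and $a_k\ge0$,

$$\mathbb E_k\Phi(z_k)\ge\Phi(x_k)-2L\|x_k\|^2+\tfrac17\mathbb E_k\|\xi_k\|^2,\qquad\mathbb E_k\,a(z_k)_-^2\le L^2\|x_k\|^2+\mathbb E_k(u^\top\xi_k)^2.$$

Lemma E.2 and $L\le2$ now give

$$\kappa^{-2}\mathbb E\Phi(x_{k+1})\ge\mathbb E\Phi(x_k)-5L\,\mathbb E\|x_k\|^2+\tfrac17\mathbb E\|\xi_k\|^2-\tfrac97\mathbb E(u^\top\xi_k)^2.$$

Apply (14) and divide by $s^2\|x\|_r^2$:

$$\tfrac17(2^{-1/2}-3\varepsilon)^2-\tfrac97(22\varepsilon)^2\le2\varepsilon^2+5\varepsilon^4.$$

The left side exceeds $0.003$ and the right side is below $0.0003$, a contradiction. ∎

### B.3 Divergence in an arbitrary direction

Condition (4) may fail only in a direction where the curvature and the noise are both far below their maxima. Other directions could then cancel or dissipate the noise. We suppress them by taking $\eta$ small, and we match the angle of the cone to the size of the jumps.

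**Proposition B.3.** There is an absolute constant $c\in(0,\frac12]$ with the following property. Let $L\le2$, $\|V\|\le3C_0$ and $\varepsilon=c/\Lambda$. Suppose a unit vector $u$, with $s^2=u^\top Vu$ and $\lambda=u^\top Hu$, satisfies

$$\lambda\le\varepsilon^2s^2,\qquad\rho\le\varepsilon^4s^2.$$

Then the run diverges for some regularizer (11).

*Proof.* The symbol $\lesssim$ hides absolute constants that do not depend on $c$. We have $\|Gu\|^2\le s^2+2\lambda\le4s^2$. By Lemma B.1 applied to the line through $u$, we may assume

$$\|u^\top Nu\|_{L^2}\le6\varepsilon s.\tag{15}$$

Take $\eta=\sqrt\varepsilon$ and $K=K_\vartheta$ with $\vartheta=2^{-j}$, for an integer $j\ge0$. Suppose that $\|x\|_r<\infty$ for every such $j$.

**Step 1: the run stays close to the axis.** We have $a_k\ge0$ and $\|Hu\|\le\sqrt{2\lambda}$. Therefore

$$\|Hx_k\|\lesssim\varepsilon sa_k+\|y_k\|,\qquad\|Gx_k\|\lesssim sa_k+\|y_k\|.$$

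By (13), $\|h\|_r\lesssim\varepsilon s\|a\|_r+\varepsilon\|y\|_r$, and hence $\|\xi\|_r\lesssim s\|a\|_r+\|y\|_r$.

Equations (10) and (12) give $\|y_{k+1}\|\le\eta^2\|y(z_k)\|$. Since $y_0=0$, we get $\|y\|_r\lesssim\varepsilon s\|a\|_r+\varepsilon\|y\|_r$. For small enough $c$, this yields

$$\|y\|_r+\|h\|_r+\|Hx\|_r\lesssim\varepsilon s\|a\|_r.\tag{16}$$

Write $z_k=a_k(u-N_ku)+w_k$, where $w_k=y_k-Hx_k-N_ky_k+S_kh_k$. Put

$$T_k=\|N_ku\|,\qquad\Delta_k=a(z_k)-a_k,\qquad e_k=\|w_k\|+a_k|u^\top N_ku|.$$

By these definitions, (15) and (16),

$$|\Delta_k|\le e_k,\qquad\|y(z_k)\|\ge a_kT_k-e_k,\qquad\|e\|_r\lesssim\varepsilon s\|a\|_r.\tag{17}$$

**Step 2: the gain from one scale.** Define

$$\varphi_0(t)=(t-1)_+,\qquad\varphi_j(t)=\min\{(t-2^{-j})_+,\,2^{-j}\}\quad(j\ge1).$$

Let

$$W_k=\big(\eta\|y(z_k)\|-\vartheta a(z_k)\big)_+,\qquad W_k'=\big(a_k\varphi_j(\eta T_k)-2e_k\big)_+,\qquad q_k=\frac{\vartheta W_k}{1+\vartheta^2}.$$

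By (17), $W_k'\le W_k$. For $j\ge1$ we also have $W_k'\le\vartheta a_k$, while $\vartheta=1$ for $j=0$. In both cases,

$$2a_kq_k+\tfrac12q_k^2\ge\vartheta a_kW_k+\tfrac18\vartheta^2W_k^2\ge\tfrac18W_k'^2.$$

The first formula in (10) is nondecreasing in $a(z)$. Dropping $\tau u$ from (12) therefore gives $a_{k+1}/\kappa\ge(a_k+q_k+\Delta_k)_+$. The tangent line to $t\mapsto t_+^2$ at $a_k+q_k\ge0$ yields

$$\kappa^{-2}a_{k+1}^2\ge(a_k+q_k)^2+2(a_k+q_k)\Delta_k\ge a_k^2+2a_k\Delta_k-2\Delta_k^2+\tfrac18W_k'^2.$$

Moreover, $|\mathbb E_k\Delta_k|=|u^\top Hx_k|\le\lambda a_k+\sqrt{2\lambda}\,\|y_k\|$. Apply (14) with $\Psi=a^2$, then Cauchy–Schwarz, (16) and (17):

$$\tfrac18\|W'\|_r^2\le(2\varepsilon^2s^2+2\lambda)\|a\|_r^2+2\sqrt{2\lambda}\,\|a\|_r\|y\|_r+2\|e\|_r^2\lesssim\varepsilon^2s^2\|a\|_r^2.$$

Now $a_k\varphi_j(\eta T_k)\le W_k'+2e_k$, and $T_k$ is independent of $a_k$. Dividing by $\|a\|_r>0$, we obtain, for $T=\|Nu\|$,

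$$\mathbb E\,\varphi_j(\eta T)^2\lesssim\varepsilon^2s^2\qquad\text{for every }j\ge0.\tag{18}$$

**Step 3: some scale violates (18).** For every integer $J\ge0$ and every $t\ge0$,

$$t^2\le4^{1-J}+16\sum_{j=0}^J\varphi_j(t)^2.$$

Indeed, $\varphi_0(t)\ge t/2$ for $t\ge2$, and $\varphi_j(t)\ge t/4$ on $[2^{1-j},2^{2-j})$ for $j\ge1$.

Take the least $J$ with $4^{1-J}\le\rho/2$, so that $J+1\lesssim\Lambda$. Substitute $t=\eta T$ and take expectations. Since $\mathbb E(\eta T)^2=\varepsilon s^2\ge\rho$, (18) gives $\varepsilon s^2\lesssim\Lambda\varepsilon^2s^2$. This says $1\lesssim c$, which is false for small enough $c$. ∎

### B.4 Proof of Theorem 3.5(b) and (c)

Return to the original scaling, and let $C_1=c^{-2}$. The *quadratic model* at a regular point $x^\circ$ has loss $\frac12x^\top H(x^\circ)x$, map $G'(x^\circ)$, and the same $(S_k,U_k)$.

**Some quadratic model diverges.** Assume the hypothesis of (c). Since $L=\sup_x\|H(x)\|$, one of two things happens. Either some regular point has $\gamma\|H(x^\circ)\|>2$, and Section B.1 applies. Or $\gamma L\le2$ and some regular point has $\gamma^2\|V(x^\circ)\|\ge C_0(\gamma L+\rho)$, and Proposition B.2 applies.

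Now assume the hypothesis of (b) but not that of (c). Then $\gamma L\le2$ and $\gamma^2\nu^2\le3C_0$. With $\varepsilon=c/\Lambda$, we have $\gamma_*<\varepsilon^2\gamma\le1/L$. So the inequality in (4) fails at the step size $\varepsilon^2\gamma$, for some regular $x^\circ$ and unit vector $u$. Writing $s^2=\gamma^2u^\top V(x^\circ)u$ and $\lambda=\gamma u^\top H(x^\circ)u$, this failure reads

$$\varepsilon^4s^2>\varepsilon^2\lambda+\rho.$$

Thus Proposition B.3 applies. Since Sections B.1–B.3 allow any $x_0$, $h_0$ and linear term, this also proves (5) for quadratic losses.

**Passing to a general loss.** Let $R^\circ$ be a regularizer for which the model at $x^\circ$ diverges from $x_0=0$, $h_0=0$. It is $\mu$-strongly convex for some $\mu>0$, and $R^\circ(0)=0$. For $\zeta>0$, run the method on the original loss from $x_0=x^\circ$, $h_0=G(x^\circ)$, with

$$R_\zeta(x)=\zeta^2R^\circ\big((x-x^\circ)/\zeta\big)-\langle\nabla f(x^\circ),x-x^\circ\rangle.$$

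The rescaled points $x_k^\zeta=(x_k-x^\circ)/\zeta$ are the iterates for the regularizer $R^\circ$ with

$$f_\zeta(x)=\zeta^{-2}D_f(x^\circ+\zeta x,x^\circ),\qquad G_\zeta(x)=\zeta^{-1}\big(G(x^\circ+\zeta x)-G(x^\circ)\big).$$

As $\zeta\to0$, both $\nabla f_\zeta$ and $G_\zeta$ converge locally uniformly to their counterparts in the model. Using the same samples, each $x_k^\zeta$ therefore converges almost surely to the $k$-th iterate of the model.

Let $m=-\min R^\circ<\infty$. Since $f_\zeta\ge0$ and $f_\zeta(0)=0$, the initial gap of $f_\zeta+R^\circ$ is at most $m$. By strong convexity, its minimizer has squared norm at most $2m/\mu$.

If $\gamma$ were safe, Definition 3.4 divided by $\zeta^2$, together with strong convexity, would give $\sup_{t,\zeta}\mathbb E\|\bar x_t^\zeta\|^2<\infty$. By Fatou's lemma, the averaged iterates of the model would be bounded in $L^2$. This contradicts divergence. ∎

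## C Proof of Corollary 4.3

**Necessity.** Let $\gamma$ be safe, and let $J\subseteq[d]$ be nonempty. Put $\rho_J=\max_{j\in J}p_j$ and $L_J=\|H_{JJ}\|$. Start at $0$ and include in $R$ the constraint $x_j=0$ for $j\notin J$.

The coordinates in $J$ then follow the recursion of Appendix B, with $G=H_{JJ}$ and

$$\|h\|^2=\mathbb E\|Sh\|^2=\sum_{j\in J}(1/p_j-1)h_j^2.$$

Inequality (9) holds with $\rho=\rho_J$, and $\|V\|\ge(1/\rho_J-1)L_J^2$. Suppose $\gamma L_J>4C_0\rho_J$. If $\gamma L_J>2$, the run diverges by Section B.1. Otherwise $\rho_J\le\frac12$ and $\gamma^2\|V\|>2C_0\gamma L_J\ge C_0(\gamma L_J+\rho_J)$, so it diverges by Proposition B.2. Hence $\gamma L_J\le4C_0\rho_J$.

Partition $[d]$ into $\{j:p_j\le1/d\}$ and the sets $\{j:2^{i-1}<dp_j\le2^i\}$ for $1\le i\le\lceil\log_2d\rceil$. Each nonempty class satisfies $|J|\rho_J\le2$. For every sign vector $\sigma$, the triangle inequality gives

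$$\sqrt{\sigma^\top H\sigma}\le\sum_J\sqrt{|J|L_J}\le(1+\lceil\log_2d\rceil)\sqrt{8C_0/\gamma}.$$

**Sufficiency.** Nesterov's theorem [19], in its dual form, states that for $H\succeq0$,

$$\min\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succeq H\}\le\tfrac\pi2\Sigma.$$

Choose a positive definite diagonal $D\succeq H$ with $\operatorname{tr}D\le2\Sigma$, and set $p_j=D_{jj}/\operatorname{tr}D$. Sampling according to a diagonal smoothness bound is also used in [5], for strongly convex problems.

Let $v_k=H(x_k-x_*)$ and $\delta_k=\mathbb E[F(x_k)-F(x_*)]$. Since $HD^{-1}H\preceq H$ and $D_f(x,x_*)\le F(x)-F(x_*)$,

$$\sum_j\mathbb Ev_{k,j}^2/p_j\le2\delta_k\operatorname{tr}D.$$

Coordinate $j$ of the memory is refreshed with probability $p_j$. Therefore

$$\sum_{k<t}\mathbb E\big(h_{k,j}-\partial_jf(x_*)\big)^2\le\frac{v_{0,j}^2}{p_j}+\sum_{k<t}\mathbb Ev_{k,j}^2.$$

Combining these with $\mathbb E_k\|\xi_k\|^2\le\sum_j(\partial_jf(x_k)-h_{k,j})^2/p_j$ gives

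$$\sum_{k<t}\mathbb E\|\xi_k\|^2\le\operatorname{tr}D\,\Big(8\sum_{k<t}\delta_k+\frac{4\delta_0}{\min_jp_j}\Big).$$

If $\gamma\le1/(32\Sigma)$, then $16\gamma\operatorname{tr}D\le1$ and $\gamma\le1/L$. Summing Lemma E.1 with $z=x_*$ yields

$$\gamma\sum_{k<t}\delta_k\le\|x_0-x_*\|^2+\gamma\delta_0\Big(2+\frac1{2\min_jp_j}\Big).$$

By Jensen's inequality, $\gamma$ is safe. ∎

## D Proof of Proposition 6.1

We use the notation $a,y,\|\cdot\|_r,\Phi$ of Appendix B, with Euclidean norms throughout. Here $K=K_1$ and $x_{k+1}=\Pi_Kz_k$, where $z_k=x_k-\gamma g_k$.

**Part 1.** Let $r=4/d$, and suppose $\|x\|_r<\infty$. We have $h_0=0$ and $\mathbb E_k\|h_{k+1}\|^2\le\|h_k\|^2+\|Hx_k\|^2/d$. Thus $\|h\|_r\le\frac12\|Hx\|_r$. Since $Hu=Lu$,

$$\|Hx-h\|_r\ge\tfrac12L\|a\|_r.$$

A direct calculation gives

$$\mathbb E_k\|\xi_k\|^2=(d-1)\|Hx_k-h_k\|^2,\qquad\mathbb E_k(u^\top\xi_k)^2\le\|Hx_k-h_k\|^2.$$

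As $\gamma L\le1$, we also have $a(z_k)_-\le\gamma|u^\top\xi_k|$. Lemma E.2 gives

$$\mathbb E\Phi(x_{k+1})\ge(1-2\gamma L)\,\mathbb E\Phi(x_k)+\frac{\gamma^2(d-10)}7\,\mathbb E\|Hx_k-h_k\|^2.$$

Sum with weights $(1+r)^{-k}$, and use $\Phi\le\frac87a^2$ on $K$. With $\beta=\gamma Ld$, we obtain

$$\Big(1-\frac{10}d\Big)\frac{\beta^2}{32}\le4+2\beta.$$

This is false for $d\ge100$ and $\beta\ge80$. So the run diverges, and (5) follows.

**Part 2.** We prove $a_{k+1}\ge2a_k$ by induction. On $K$, $|x_j|\le\sqrt2\,a(x)$. Hence $\partial_jf(x)=x_j+\sqrt d\,a(x)$ lies between $0.85\sqrt d\,a(x)$ and $1.15\sqrt d\,a(x)$.

By the induction hypothesis, every entry of $h_k$ lies in $[0,\,0.575\sqrt d\,a_k]$. For the sampled coordinate $j$, it follows that

$$z_k=x_k-\gamma h_k-\gamma d\,\Delta\,e_j,\qquad\Delta\ge0.275\sqrt d\,a_k,\qquad\|h_k\|\le0.575\,d\,a_k.$$

By (10) and $a_k\ge\|y_k\|$,

$$2a_{k+1}\ge a(z_k)+\|y(z_k)\|\ge\gamma d\,\Delta\Big(\sqrt{1-\tfrac1d}-\tfrac1{\sqrt d}\Big)-\sqrt2\,\gamma\|h_k\|\ge0.16\,\gamma d^{3/2}a_k\ge4a_k.$$

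Finally, $f(x_k)\ge\frac L2a_k^2\ge4^kf(x_0)$. ∎

## E Auxiliary Lemmas

The first lemma is standard. Versions of it appear in [1, Appendix C] and [6, Lemma 3.2].

**Lemma E.1.** If $\gamma\le1/L$ and $z\in\operatorname{dom}R$ is determined by the past, then

$$\mathbb E_k\big[2\gamma(F(x_{k+1})-F(z))+\|x_{k+1}-z\|^2\big]+2\gamma D_f(z,x_k)\le\|x_k-z\|^2+2\gamma^2\,\mathbb E_k\|\xi_k\|^2.$$

*Proof.* Write $x=x_k$ and $x^+=x_{k+1}$. Optimality of the proximal step and smoothness give

$$R(x^+)-R(z)\le\langle(x-x^+)/\gamma-g_k,\ x^+-z\rangle,$$

$$f(x^+)-f(z)\le\langle\nabla f(x),x^+-z\rangle+\frac{\|x^+-x\|^2}{2\gamma}-D_f(z,x).$$

Adding these and multiplying by $2\gamma$,

$$2\gamma(F(x^+)-F(z))+\|x^+-z\|^2+2\gamma D_f(z,x)\le\|x-z\|^2-2\gamma\langle\xi_k,x^+-z\rangle.$$

Let $\hat x=\operatorname{prox}_{\gamma R}(x-\gamma\nabla f(x))$. By unbiasedness and nonexpansiveness,

$$-\mathbb E_k\langle\xi_k,x^+-z\rangle=-\mathbb E_k\langle\xi_k,x^+-\hat x\rangle\le\gamma\,\mathbb E_k\|\xi_k\|^2.\qquad∎$$

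**Lemma E.2.** Let $\Phi(z)=a(z)^2+\frac17\|y(z)\|^2$. For all $z$ and all $\tau\ge0$,

$$\Phi\big(\Pi_{K_1}(z+\tau u)\big)\ge\Phi(z)-\tfrac97\,a(z)_-^2.$$

*Proof.* Write $a=a(z)$ and $Y=\|y(z)\|$. The right side equals $a_+^2+\frac17Y^2-\frac27a_-^2$, which is nondecreasing in $a$. So it suffices to treat $\tau=0$.

If $a\ge Y$, equality holds. Otherwise (10) gives $\Phi(\Pi_{K_1}z)=\frac27(a+Y)_+^2$. For $0\le a<Y$, the claim follows from

$$2(a+Y)^2-7a^2-Y^2=(Y-a)(Y+5a)\ge0.$$

For $a<0$, it follows from $Y^2\le2(a+Y)_+^2+2a^2$. ∎
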